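# Posted Pricing for Online Assignment when Arrivals React to the Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized static prices are optimal for online assignment with valuations in $[L,U]$, provided that the arrival order is fixed before the prices are drawn. But posted prices are public, and buyers can time their visits. We study the model in which the valuations are fixed first, the seller then draws and publishes its pricing rule, and an adversary orders the buyers last.

For every per-item supply $C$ and every $\theta=U/L$, we determine the optimal competitive ratio of posted-price algorithms that observe only purchases, in the worst case over the number of items. The ratio has a closed form and equals $\log_b\theta+O(1)$ with $b=(1+1/C)^C$. It is the Kalyanasundaram–Pruhs ratio at $\theta=1$ and tends to the Ma–Simchi-Levi ratio as $C\to\infty$.

For static prices with fixed tie-breaking, the optimal ratio is $1+\lfloor\log_2\theta\rfloor+\theta/2^{\lfloor\log_2\theta\rfloor}$ at every supply. This is strictly worse than dynamic pricing whenever $C\ge2$. The optimal static ratio for revenue is $2(1+\ln\theta)$.

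## 1 Introduction

In the online assignment problem, a seller holds several items in limited supply, and unit-demand buyers arrive one by one. Each buyer takes the item that is best for her at the posted prices. The seller knows only that positive valuations lie in $[L,U]$, and wants to maximize social welfare.

Sun, Nekouyan Jazi, Tan and Boutaba [1] showed that this seller never needs to change a price. One random price per item, drawn at the start, achieves the competitive ratio
$$\alpha(\theta)=\frac1{1-e^{-\omega}},\qquad\text{where }\omega\in(0,1]\text{ solves }\frac{1-\omega}{1-e^{-\omega}}=\ln\theta .$$
No online algorithm does better [1, 2].

This guarantee assumes that the arrival order is independent of the realized prices. The assumption is particularly strong for static pricing, because all of the algorithm's randomness is on display from the first day. Prices need not change who the buyers are or what they want, but they may well change who comes first.

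For a single item this is harmless: the proof in [1] bounds the revenue, which does not depend on the order. With several items, the order decides which substitutes are still in stock. We therefore ask:

> *What can posted prices guarantee when the arrival order reacts to them, and is static pricing still optimal?*

We answer both parts exactly. Table 1 summarizes the results.

**Table 1.** Optimal competitive ratios with $C$ copies per item and a common valuation range. Except in the first row, ratios are worst-case over the number of items. The function $\beta_C$ is defined in (1).

| Algorithms | Order fixed in advance | Price-aware order |
|---|---|---|
| Static pricing, one item | $1+\ln\theta$ [1] | $1+\ln\theta$ (same proof) |
| All posted-price algorithms | $\alpha(\theta)=\ln\theta+O(1)$ [1, 2] | $\beta_C(\theta)$ (**Theorems 1, 3**) |
| Static pricing | $\alpha(\theta)$ [1] | $\beta_1(\theta)=\log_2\theta+O(1)$ (**Theorems 2, 3**) |
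| $r$ equal price tiers, $r$ dividing $C$ | $\alpha(\theta)$ [1] | $\beta_r(\theta)$ (**Theorem 5**) |
| Static pricing, revenue objective | not studied here | $2(1+\ln\theta)$ (**Theorem 4**) |

### 1.1 Our Contributions

**Optimal pricing algorithms.** We give a random price schedule with ratio $\beta_C(\theta)$. We prove that no posted-price algorithm does better, even one whose prices depend on the entire purchase history. We also find the optimal static pricing for welfare and for revenue.

**Insights.** Static pricing loses its optimality as soon as items have two copies, and additional supply does not help it. At $\theta=16$, for example, the fixed-order ratio is about $3.93$. Under price-aware arrivals, the best static ratio is $6$, while dynamic pricing with two copies achieves about $4.90$.

For large $\theta$, price levels recover the loss quickly. Among non-decreasing schedules with $r$ prices per item, where $r$ divides $C$, the best coefficient of $\ln\theta$ lies between $1+\frac1{24r}$ and $1+\frac1{2r}$.

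The results also separate two uses of randomness. At $\theta=1$, where its only role is to spread buyers across items, it becomes worthless. As a hedge against the scale of valuations it remains essential: at $C=1$ it gives a logarithmic ratio, while deterministic pricing cannot beat $\theta$.

**Techniques.** For the upper bounds, each price covers an interval of valuations, and we design a random family of disjoint intervals. For the lower bound, the adversary cannot adapt the valuations, and the seller learns from sales. We handle this by rehearsing each phase with generic buyers and recording when the seller would test each item. The real buyers are then sent in before their own items are tested, so the seller sees exactly the rehearsed history.

### 1.2 Related Work

**Online assignment.** For unweighted matching, Karp, Vazirani and Vazirani [3] obtained the optimal randomized ratio $e/(e-1)$. Kalyanasundaram and Pruhs [4] obtained the optimal deterministic ratio $1/(1-(1+1/C)^{-C})$. Our hard instances borrow their nested item sets. Their adversary chooses these sets in response to the algorithm, whereas ours must fix them in advance.

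Ma and Simchi-Levi [2] derived $\alpha(\theta)$. For finite supply they draw a random pricing function at the outset, an idea we also use. The resulting fixed-order bound, which also covers stochastic purchases, is $(1+C)(e^{1/C}-1)\alpha(\theta)$ (see [1, Table 1]). Lemma 1 implies that $\beta_C(\theta)$ is smaller.

**Orders that depend on prices.** Cohen-Addad et al. [5] and Eden, Feige and Feldman [6] study worst-case orders chosen after the prices, mainly when the seller knows the valuations. The closest result to ours is [6, Proposition 4.1]: a random priority order can match only a $1/2+o(1)$ fraction of an unweighted graph. This is the static case $C=\theta=1$ of our lower bound, and our one-phase instance and the sorting of buyers by their own items follow that example.

Feng et al. [7] consider a related semi-adaptive adversary for matching in convex graphs. Our adversary is also the prior-free analogue of the almighty adversary of [8].

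**Revenue and utility arguments.** Splitting welfare into revenue and utility is standard [9, 10, 1], as is using a single price to approximate revenue [11, 12]. With known priors, Chawla et al. [13] analyze supply-based schedules copy by copy and obtain the factor $1-(1+1/C)^{-C}$. Huang [14] studies schedules with few price levels in that Bayesian setting.

## 2 Online Assignment with Price-Aware Arrivals

There are $K$ items, and item $k$ has $C_k$ copies. An instance $I$ is a finite set of buyers, where buyer $n$ values item $k$ at $v_{n,k}$. Let $\mathrm{OPT}(I)$ be the maximum value of an assignment that gives each buyer at most one copy and respects the supplies.

**Assumption 1.** For all $n$ and $k$, we have $v_{n,k}\in\{0\}\cup[L_k,U_k]$ with $L_k>0$. We write $\theta_k=U_k/L_k$.

A *rule* maps the purchase decisions of the earlier buyers to prices in $(0,\infty]$ and a priority order on the items. As in [1], it does not observe valuations. The arriving buyer takes an in-stock item of maximum utility (valuation minus price) if that utility is non-negative. She breaks ties by priority. Letting the seller choose the priority only strengthens our lower bounds, and our upper bounds hold under any tie-breaking.

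A rule is a *schedule* if its priority is fixed and each item's price depends only on how many of its copies have been sold. It is *static* if neither prices nor priority ever change. A *posted-price algorithm* is a distribution over rules.

The instance is fixed first, the rule $R$ is drawn next, and the order $\pi$ is chosen last, with knowledge of $R$. Writing $\mathrm{ALG}$ for the resulting welfare, an algorithm is *$c$-competitive* if
$$\mathbb E_R\Big[\min_\pi \mathrm{ALG}(R,I,\pi)\Big]\ge \mathrm{OPT}(I)/c\qquad\text{for every }I.$$

We now define the optimal ratio. Given $C$ and $\theta\ge1$, put
$$\rho=1+\tfrac1C,\qquad J=\lfloor\log_\rho\theta\rfloor,\qquad t=\theta\rho^{-J}\in[1,\rho),\qquad G_i=\sum_{j=1}^i\rho^j=(C+1)(\rho^i-1),$$
and
$$\beta_C(\theta)=\max_{i\in\{0,\dots,C\}}\max\{A_i,B_i\},\qquad A_i=\frac{G_i+J+1+Ct}{G_i+C-i},\qquad B_i=\frac{G_i/t+J+1+C}{G_i/t+C-i}.\tag{1}$$

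**Lemma 1.** *For all $C\ge1$ and $\theta\ge1$:*

1. *$\beta_1(\theta)=1+\lfloor\log_2\theta\rfloor+\theta/2^{\lfloor\log_2\theta\rfloor}$ and $\beta_C(1)=1/(1-\rho^{-C})$.*
2. *$\ln\theta\le\alpha(\theta)\le\ln\theta+2$, and*
$$\max\Big\{\alpha(\theta),\ 1+\frac{\ln\theta}{C\ln\rho}\Big\}<\beta_C(\theta)\le\frac{\alpha(\theta)}{C\ln\rho}+\frac1C\le\Big(1+\frac1{2C}\Big)\alpha(\theta)+\frac1C .$$
3. *$\beta_C(\theta)<\beta_1(\theta)$ if $C\ge2$.*

The proof is in Appendix A. It follows that $\beta_C(\theta)=\log_{\rho^C}\theta+O(1)$ uniformly in $C$, and that $\beta_C(\theta)\to\alpha(\theta)$ as $C\to\infty$.

### 2.1 Dynamic Pricing with Price-Aware Arrivals

Algorithm 1 draws the schedule of one item. Prices are given in units of that item's lower bound $L$.

> **Algorithm 1: Random schedule for an item with supply $C$ and range $[1,\theta]$**
>
> 1. Let $\gamma=1/\beta_C(\theta)$. Write $C-J\gamma=i+f$, with $i$ an integer and $f\in[0,1)$.
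> 2. Draw $\xi$ uniformly from $[0,1)$. Set $\ell=i+\mathbb I\{\xi<f\}$. Set $\tau=t$ if $\xi<\gamma$, and $\tau=1$ otherwise.
> 3. Take the $\ell$ *low prices* $\tau\rho^{-\ell},\dots,\tau\rho^{-1}$.
> 4. Take a uniformly random subset of size $C-\ell$ of the $J$ *high prices* $t,t\rho,\dots,t\rho^{J-1}$.
> 5. Sell the $C$ copies at these prices, cheapest first.

The algorithm is well defined. Since $\beta_C\ge B_0=1+(J+1)/C$, we have $\gamma<1$ and $J\gamma<C$. Thus $0\le i\le C$, and $C-\ell$ is $\lfloor J\gamma\rfloor$ or $\lceil J\gamma\rceil$, which lies between $0$ and $J$.

**Theorem 1.** *Under Assumption 1, pricing every item by Algorithm 1 is $\max_k\beta_{C_k}(\theta_k)$-competitive with price-aware arrivals. The draws for different items may be correlated arbitrarily.*

The proof uses a welfare bound that holds for all orders at once. We write $|W|$ for the length of a set $W\subseteq\mathbb R$.

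**Lemma 2.** *Suppose each item $k$ is sold in $r_k$ tiers of equal size, at prices $p_1,\dots,p_{r_k}$ with $p_{j+1}\ge(1+1/r_k)p_j$. Let $W_k=\bigcup_j[p_j,(1+1/r_k)p_j]$, and let $M^*$ be an optimal assignment. Then for every order,*
$$\mathrm{ALG}\ge\sum_{(n,k)\in M^*}\big|W_k\cap[0,v_{n,k}]\big| .$$

*Proof.* Let $u_n$ be the utility of buyer $n$ and $\mathrm{rev}_k$ the revenue from item $k$. Fix $(n,k)\in M^*$, and suppose that exactly $z$ tiers of $k$ are sold out at the end.

Then $\mathrm{rev}_k/C_k\ge\sum_{j\le z}p_j/r_k$, which is the total length of the first $z$ intervals. If $z<r_k$, buyer $n$ could have bought $k$ for at most $p_{z+1}$. So $u_n\ge(v_{n,k}-p_{z+1})^+$, which is at least the length of the remaining intervals inside $[0,v_{n,k}]$. Hence
$$u_n+\mathrm{rev}_k/C_k\ge|W_k\cap[0,v_{n,k}]|.$$
Sum over $M^*$, in which each buyer appears at most once and item $k$ at most $C_k$ times. ∎

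**Proof of Theorem 1.** Consecutive prices in Algorithm 1 differ by a factor of at least $\rho$, so Lemma 2 applies with one copy per tier. It suffices to show, for one item, that $\mathbb E|W\cap[0,v]|\ge\gamma v$ for all $v\in[1,\theta]$.

The low intervals tile $[\tau\rho^{-\ell},\tau]$. The $J$ possible high intervals tile $[t,\theta]$, and each is used with probability $\gamma$ because $\mathbb E[C-\ell]=J\gamma$. Therefore
$$\mathbb E|W\cap[0,v]|\ge\mathbb E\big[\min\{v,\tau\}-\tau\rho^{-\ell}\big]+\gamma(v-t)^+=\gamma v+(1-\gamma)-\mathbb E[\tau\rho^{-\ell}].$$
It remains to prove $\mathbb E[\tau\rho^{-\ell}]\le1-\gamma$. We use $f=C-i-J\gamma$ and $C\rho^{i+1}=(C+1)\rho^i=G_i+C+1$.

If $f\ge\gamma$, then
$$\mathbb E[\tau\rho^{-\ell}]=\frac{\gamma t+(f-\gamma)+(1-f)\rho}{\rho^{i+1}}=\frac{\gamma(Ct-C+J)+i+1}{G_i+C+1}.$$
This is at most $1-\gamma$ exactly when $\gamma A_i\le1$.

If $f<\gamma$, then
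$$\mathbb E[\tau\rho^{-\ell}]=\frac{ft/\rho+(\gamma-f)t+1-\gamma}{\rho^{i}}=\frac{t\big(\gamma(C+1+J)-C+i\big)+(1-\gamma)(C+1)}{G_i+C+1}.$$
This is at most $1-\gamma$ exactly when $\gamma B_i\le1$.

Both conditions hold by (1). ∎

### 2.2 Static Pricing with Price-Aware Arrivals

A static price treats the whole supply as one tier, so it covers the interval $[p,2p]$.

**Theorem 2.** *For an item with range $[L,U]$, write $U/L=t2^J$ with $J$ an integer and $t\in[1,2)$. Draw its static price from*
$$L/2,\quad U/2,\quad U/4,\quad\dots,\quad U/2^{J+1}$$
*with probabilities proportional to $t,1,1,\dots,1$. Under Assumption 1, this is $\max_k\beta_1(\theta_k)$-competitive with price-aware arrivals, for all supplies and any correlation across items.*

*Proof.* The weights sum to $t+J+1=\beta_1(U/L)$. The intervals of the last $J+1$ prices tile $[tL/2,U]$, and $tL/2<L$. So for $v\in[L,U]$,
$$\mathbb E|W\cap[0,v]|=\frac{t\cdot L/2+(v-tL/2)}{t+J+1}=\frac{v}{t+J+1}.$$
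Now apply Lemma 2 with one tier per item. ∎

In particular, items with a common range can all carry the same price.

### 2.3 Lower Bound with Price-Aware Arrivals

**Theorem 3.** *Fix $C\ge1$, $\theta\ge1$ and $\varepsilon>0$. Consider $K$ items, each with $C$ copies and range $[1,\theta]$. For all sufficiently large $K$, with price-aware arrivals:*

1. *no posted-price algorithm is $(\beta_C(\theta)-\varepsilon)$-competitive;*
2. *no static pricing algorithm is $(\beta_1(\theta)-\varepsilon)$-competitive.*

We construct a random instance that does not depend on the algorithm, and then give a bad order for each rule.

**Hard instances.** The parameters are an integer $s\ge1$ and values $w_1,\dots,w_m\in[1,\theta]$. Put $\sigma=1+1/s$ and $S_0=[K]$.

In phase $j=1,\dots,m$, each item of $S_{j-1}$ is independently labelled *dropped* with probability $1/(s+1)$, and *kept* otherwise. Let $S_j$ be the set of kept items. For each dropped item $k$, create $C$ buyers who value every item of $S_j\cup\{k\}$ at $w_j$ and all other items at zero. We call $k$ their *own item*.

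Phase $j$ has $CK\sigma^{-j}/s$ buyers in expectation. Giving every buyer her own item shows that
$$\mathbb E[\mathrm{OPT}]\ge\frac{CK}{s}\sum_{j=1}^m\sigma^{-j}w_j.\tag{2}$$

We will also use an averaging bound. Suppose $Z_{j,k}\ge0$ is determined by $S_1,\dots,S_j$, and $\sum_jZ_{j,k}\le b$ for every $k\in S_m$. Given $S_1,\dots,S_j$, an item of $S_j$ reaches $S_m$ with probability $\sigma^{j-m}$. Taking expectations in $\sum_{k\in S_m}\sum_jZ_{j,k}\le b|S_m|$ gives
$$\sum_{j=1}^m\sigma^j\,\mathbb E\Big[\sum_{k\in S_j}Z_{j,k}\Big]\le bK.\tag{3}$$

**Lemma 3.** *Fix $S_1,\dots,S_{j-1}$. List the items of $S_{j-1}$ so that each entry is determined by the phase-$j$ labels of the earlier entries. Let $y_i$ be the number of kept items before the $i$-th dropped item. Let $d$ be the least non-negative integer such that $y_i\ge s(i-d)$ for all $i$. Then $\mathbb E[d]\le\Delta:=1+2\sqrt K$.*

*Proof.* Each entry is selected without reading its label, so the labels along the list are independent with their original distribution. Consider the walk that moves by $+1$ at a dropped item and by $-1/s$ at a kept item. Its steps have mean $0$ and variance $1/s$.

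Just after the $i$-th dropped item, the walk is at $i-y_i/s$. So $d$ is at most one more than the maximum of the walk. By Doob's $L^2$ inequality, this maximum has expectation at most $2\sqrt{K/s}$. ∎

The next lemma is the main step. Whatever the rule, the order can keep almost all buyers away from their own items.

**Lemma 4.** *Let $s=C$ and fix a rule. The buyers can be ordered phase by phase, with the order in phase $j$ depending only on $S_1,\dots,S_j$, so that in each phase the expected number of buyers who purchase their own item is at most $C\Delta$.*

*Proof.* Condition on $S_1,\dots,S_{j-1}$. This fixes the history before phase $j$.

*The rehearsal.* Imagine continuing the run with an endless stream of *generic* buyers, who value the items of $S_j$ at $w_j$ and nothing else. The choice of a generic buyer can be described as follows. She goes through the in-stock items of $S_{j-1}$ that cost at most $w_j$, by increasing price and then by priority, and buys the first kept one. We say that she *inspects* the items up to and including that one, or all of them if none is kept.

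List the items of $S_{j-1}$ in order of first inspection. Append those never inspected, ordered by price and priority at the start of the phase, with sold-out items last. The rehearsal reads an item's label only when that item is inspected. Hence each entry is determined by the labels of the earlier entries, and Lemma 3 applies.

Let $k_1,k_2,\dots$ be the dropped items in list order. A generic buyer inspects at most one kept item, and it is the last item she inspects. So if $k_i$ is ever inspected, the $y_i$ kept items listed before it were first inspected by $y_i$ distinct earlier buyers. Since $y_i\ge C(i-d)$, we obtain
$$\text{for }i>d,\text{ none of the first }C(i-d)\text{ generic buyers inspects }k_i.\tag{4}$$

*The real order.* Send the $C$ buyers of $k_{d+1}$, then those of $k_{d+2}$, and so on. Send the buyers of $k_1,\dots,k_d$ at the end of the phase.

We claim that the real run agrees with the rehearsal until these last $Cd$ buyers. Suppose the two agree before position $q$ of the phase, which is held by a buyer of $k_i$ with $i>d$. The rule then posts the same prices and priority in both runs.

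Since $q\le C(i-d)$, the $q$-th generic buyer does not inspect $k_i$, by (4). Thus $k_i$ is sold out, costs more than $w_j$, or ranks behind the item that the generic buyer purchases. In each case the real buyer makes the same decision, which proves the claim.

Only the last $Cd$ buyers can therefore purchase their own items, and $\mathbb E[d]\le\Delta$. ∎

**Proof of Theorem 3.** Write $\langle x\rangle=\min\{\theta,\max\{1,x\}\}$. For $x>0$, let $x_j=x\rho^{j-1}$ and define
$$N(x)=\sum_{j\ge1}\frac{\langle x_j\rangle}{x_j},\qquad D(x)=C+\sum_{j\ge1}\Big(\frac1{x_j}-1\Big)^+ .$$
We show that $N(x)/D(x)$ is a lower bound for every $x$.

Take $s=C$ and $w_j=\langle x_j\rangle$. Since $\rho^{-j}=x/(\rho x_j)$, inequality (2) becomes
$$\mathbb E[\mathrm{OPT}]\ge\frac{Kx}{\rho}\sum_{j=1}^m\frac{\langle x_j\rangle}{x_j}.$$

Fix a rule and use the order of Lemma 4. Let $X_j$ be the number of copies of items in $S_j$ sold during phase $j$, and put $z_j=\rho^j\,\mathbb E[X_j]/K$. Since $X_j$ is at most the number of buyers in the phase, $z_j\le1$. By (3), $\sum_jz_j\le C$. Using $\langle x_j\rangle/x_j\le1+(1/x_j-1)^+$, we get
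$$\mathbb E[\mathrm{ALG}]\le\frac{Kx}{\rho}\sum_{j=1}^mz_j\frac{\langle x_j\rangle}{x_j}+m\theta C\Delta\le\frac{Kx}{\rho}D(x)+m\theta C\Delta.$$

This holds for every rule, and so for every distribution over rules. Averaging the guarantee of a $c$-competitive algorithm over the random instance gives $c\,\mathbb E[\mathrm{ALG}]\ge\mathbb E[\mathrm{OPT}]$. Taking first $m$ and then $K$ large yields $c>N(x)/D(x)-\varepsilon$.

Now split the sums according to whether $x_j<1$, $x_j\in[1,\theta]$ or $x_j>\theta$. This gives
$$N(\rho^{-i})=G_i+(J+1)+Ct,\qquad D(\rho^{-i})=G_i+C-i,$$
$$N(t\rho^{-i})=G_i/t+(J+1)+C,\qquad D(t\rho^{-i})=G_i/t+C-i.$$
The two quotients are $A_i$ and $B_i$, which proves part 1.

For part 2, take an instance with one copy per item. Replace each copy by $C$ copies, and each buyer by $C$ identical buyers who arrive consecutively. Under a static rule, each group exhausts the item that the original buyer would have bought, or buys nothing if she would have bought nothing. Welfare is multiplied by $C$, and the optimum by at least $C$. Part 1 with unit supply now applies. ∎

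Since $N(x)/D(x)$ is a lower bound for every $x$, Theorem 1 also gives a second formula for the optimal ratio:
$$\beta_C(\theta)=\max_{x>0}N(x)/D(x).\tag{5}$$

**Remark.** For a general rule, the rehearsal uses the seller's realized random choices. For a schedule, and in particular for static prices, it needs only the prices and priority on display. An item keeps its price until it is first inspected, so the list is simply $S_{j-1}$ sorted at the start of the phase. Apart from the $Cd$ deferred buyers, those whose own item is cheaper come earlier. Keeping the later prices of a schedule secret therefore does not help.

### 2.4 Static Pricing for Revenue Maximization

For a single item, static pricing has the same optimal ratio for welfare and revenue [1]. In our setting the two differ whenever $\theta>1$. Following [1], we compare revenue with $\mathrm{OPT}(I)$.

**Theorem 4.** *Suppose all items have $C$ copies and the same range $[L,U]$. With price-aware arrivals, the optimal revenue ratio of static pricing, in the worst case over the number of items, is $2(1+\ln\theta)$.*

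*Proof.* Normalize $L=1$. For the upper bound, give all items one price $p$ drawn from the distribution of [1], namely $\Pr[p\le v]=(1+\ln v)/(1+\ln\theta)$ on $[1,\theta]$. It satisfies $\mathbb E[p\,\mathbb I\{p\le v\}]=v/(1+\ln\theta)$.

Suppose $X$ copies are sold. For each pair $(n,k)\in M^*$ with $v_{n,k}\ge p$, either $n$ buys something or $k$ sells out. At most $X$ pairs are of each kind. So in every order, the revenue is at least $\frac12\sum_{(n,k)\in M^*}p\,\mathbb I\{p\le v_{n,k}\}$. Taking expectations gives the upper bound.

For the lower bound, the replication used in Theorem 3 lets us assume $C=1$. Draw $w\in[1,\theta]$ with $\Pr[w\ge v]=1/v$. Independently draw the labels of the hard instance with $s=m=1$ and $w_1=w$. For each $k\in S_1$, add a buyer who values only $k$, at $w$. Then $\mathbb E[\mathrm{OPT}]=K\,\mathbb E[w]=K(1+\ln\theta)$.

Fix static prices $p_k$. Order the first phase by Lemma 4, and send the added buyers last. The expected revenue is at most
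$$\sum_{k:\,p_k\le\theta}\Pr[k\in S_1]\,p_k\Pr[w\ge p_k]+\theta\Delta\le K/2+\theta\Delta .$$
Letting $K\to\infty$ completes the proof. ∎

## 3 Online Assignment with Few Price Levels

A seller who prefers static prices may still accept a few price levels. In this section, all items have $C$ copies and range $[1,\theta]$, arrivals are price-aware, and ratios are worst-case over the number of items.

### 3.1 Pricing with Equal Tiers

A schedule has *$r$ equal tiers* if an item's price can change only after a multiple of $C/r$ of its copies have been sold.

**Theorem 5.** *If $r$ divides $C$, the optimal ratio of random schedules with $r$ equal tiers is $\beta_r(\theta)$. This is at most $(1+\frac1{2r})\ln\theta+4$.*

*Proof.* Run Algorithm 1 with $r$ in place of $C$, and use each price for one tier. Lemma 2 and the proof of Theorem 1 give the ratio $\beta_r(\theta)$.

Conversely, under equal tiers, a group of $C/r$ consecutive identical buyers either exhausts one tier or buys nothing. Such groups act as single buyers in a market with supply $r$, so Theorem 3 gives the matching lower bound. The final estimate follows from Lemma 1. ∎

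### 3.2 Lower Bound for Arbitrary Tiers

Unequal or random tier sizes can reduce the excess $\frac1{2r}$ in the coefficient of $\ln\theta$ by at most a constant factor.

**Theorem 6.** *For any $C$ and $r$, a distribution over non-decreasing schedules with at most $r$ distinct finite prices per item has competitive ratio at least $(1+\frac1{24r})\ln\theta$ when the number of items is sufficiently large.*

Small tiers allow some buyers to reach their own items. We charge these purchases to tiers that sell out among the kept items, of which each item has at most $r$. The proof is in Appendix B.

## 4 Conclusions and Future Directions

The optimality of static pricing for online assignment depends on the arrival order ignoring the prices. When the order reacts, static pricing has ratio $\log_2\theta+O(1)$, and $r$ equal tiers raise the base of the logarithm to $(1+1/r)^r$. With one tier per copy, a random schedule is exactly optimal among posted-price algorithms.

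Three questions remain open:

1. Can an online algorithm that sees each buyer's valuations beat $\beta_C(\theta)$? Lemma 4 does not apply to such algorithms.
2. Are equal tiers exactly optimal among schedules with $r$ prices?
3. What is the optimal revenue ratio of dynamic pricing in this model?

## References

[1] B. Sun, H. Nekouyan Jazi, X. Tan, R. Boutaba. Static pricing for online selection problem and its variants. arXiv:2410.07378, 2024.

[2] W. Ma, D. Simchi-Levi. Algorithms for online matching, assortment, and pricing with tight weight-dependent competitive ratios. *Operations Research*, 2020.

[3] R. Karp, U. Vazirani, V. Vazirani. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.

[4] B. Kalyanasundaram, K. Pruhs. An optimal deterministic algorithm for online b-matching. *Theoretical Computer Science*, 2000.

[5] V. Cohen-Addad, A. Eden, M. Feldman, A. Fiat. The invisible hand of dynamic market pricing. *EC*, 2016.

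[6] A. Eden, U. Feige, M. Feldman. Max-min greedy matching. arXiv:1803.05501, 2018.

[7] Y. Feng, Z. G. Tang, K. Wang, X. Wu. Online matching in convex bipartite graphs. arXiv:2609.05057, 2026.

[8] M. Feldman, O. Svensson, R. Zenklusen. Online contention resolution schemes. *SODA*, 2016.

[9] M. Feldman, N. Gravin, B. Lucier. Combinatorial auctions via posted prices. *SODA*, 2015.

[10] A. Eden, M. Feldman, A. Fiat, K. Segal. An economics-based analysis of RANKING for online bipartite matching. *SOSA*, 2021.

[11] V. Guruswami, J. Hartline, A. Karlin, D. Kempe, C. Kenyon, F. McSherry. On profit-maximizing envy-free pricing. *SODA*, 2005.

[12] M.-F. Balcan, A. Blum, Y. Mansour. Item pricing for revenue maximization. *EC*, 2008.

[13] S. Chawla, T. Dang, Z. Huang, Y. Wang. Multi-unit combinatorial prophet inequalities. 2025.

[14] Z. Huang. How many prices suffice? Pricing in multi-unit combinatorial prophet inequalities. arXiv:2611.35365, 2026.

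## Appendix A: Proof of Lemma 1

Part 1 is a direct calculation. Parts 2 and 3 rely on Theorems 1–3, whose proofs do not use them.

**Part 1.** For $C=1$, the four candidates in (1) are
$$A_0=J+1+t,\qquad B_0=J+2,\qquad A_1=\frac{J+3+t}2,\qquad B_1=1+t+\frac{tJ}2.$$
Since $1\le t<2$, the largest is $A_0$.

For $\theta=1$, we have $A_i=B_i=\big(1-\frac{(i+1)\rho^{-i}}{C+1}\big)^{-1}$. The quantity $(i+1)\rho^{-i}$ is non-decreasing on $\{0,\dots,C\}$, so the maximum is attained at $i=C$.

**Part 2.** Write $\alpha=\alpha(\theta)$ and $\delta=\ln\rho$. By definition, $\alpha=\ln\theta+\alpha\omega$, and $0<\alpha\omega=\omega/(1-e^{-\omega})\le e/(e-1)<2$. Also $\beta_C\ge B_0>1+\ln\theta/(C\delta)$.

Define
$$g(u)=\langle e^u\rangle e^{-u}-\alpha(e^{-u}-1)^+=\begin{cases}\alpha(1-e^{-\omega-u}),&u\le0,\\ 1,&0\le u\le\ln\theta,\\ \theta e^{-u},&u\ge\ln\theta.\end{cases}$$
Its positive part $g^+$ is unimodal, has maximum $1$, and is supported on $[-\omega,\infty)$. Its integral is $(\alpha\omega-1)+\ln\theta+1=\alpha$. Moreover,
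$$N(x)-\alpha\big(D(x)-C\big)=\sum_{j\ge0}g(\ln x+j\delta).\tag{6}$$

Averaged over $\ln x\in[-\omega,-\omega+\delta)$, the right side of (6) equals $\alpha/\delta>\alpha C$. So $N(x)>\alpha D(x)$ for some $x$, and (5) gives $\beta_C>\alpha$.

For the upper bound, each superlevel set of $g^+$ is an interval, and an interval of length $\lambda$ contains at most $\lambda/\delta+1$ grid points. Hence the right side of (6) is at most $\alpha/\delta+1$. Put $b=\alpha/(C\delta)+1/C$, which is at least $\alpha$. Then
$$N(x)\le\alpha\big(D(x)-C\big)+bC\le bD(x)$$
for every $x$, so $\beta_C\le b$. The last inequality of part 2 follows from $\ln(1+1/C)\ge2/(2C+1)$.

**Part 3.** Consider items with range $[1,\theta]$. Draw $p$ as in Theorem 2, and sell the $C$ copies at prices $2p\rho^{-C},\dots,2p\rho^{-1}$. These prices cover $[2p\rho^{-C},2p]$, which contains $[p,2p]$ because $\rho^C>2$.

With positive probability $p=1/2$, and then the additional interval $[\rho^{-C},1/2]$ lies below every valuation. So for some $\eta>0$ and all $v\in[1,\theta]$,
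$$\mathbb E|W\cap[0,v]|\ge v/\beta_1+\eta\ge v\,(1/\beta_1+\eta/\theta).$$
By Lemma 2, this schedule has ratio at most $(1/\beta_1+\eta/\theta)^{-1}$ for every $K$. Theorem 3 then gives $\beta_C<\beta_1$. ∎

## Appendix B: Proof of Theorem 6

Use the hard instance with $s=4r$, $m=\lfloor\log_\sigma\theta\rfloor+1$ and $w_j=\sigma^{j-1}$. By (2), $\mathbb E[\mathrm{OPT}]\ge mCK/(s\sigma)$.

Fix the schedules, and rank all copies by price, then by item priority, then by position in their schedule. Since the schedules are non-decreasing, a buyer takes the best-ranked unsold copy among the items she values, provided she can afford it. Put $h=\lceil C/s\rceil$.

**The order.** Send the phases in sequence. At the start of phase $j$, list $S_{j-1}$ by the rank of each item's $h$-th unsold copy, with items that have fewer than $h$ unsold copies last. Let $k_1,k_2,\dots$ be the dropped items in this list, and let $d$ be as in Lemma 3. Send the buyers of $k_{d+1},k_{d+2},\dots$, followed by those of $k_1,\dots,k_d$.

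**Most dropped items sell few copies.** We claim that for $i>d$, item $k_i$ sells at most $h-1<C/s$ copies in this phase. This is clear if it has fewer than $h$ unsold copies.

Otherwise, at least $s(i-d)$ kept items precede it. They supply at least $hs(i-d)\ge C(i-d)$ copies ranked ahead of its $h$-th unsold copy. Fewer than $C(i-d)$ buyers of the phase come before any buyer of $k_i$. One of those copies is therefore still available to her, which proves the claim.

**Few dropped items sell at all.** An item's *current tier* consists of its unsold copies of lowest price at the start of the phase. Let $T_j$ be the number of kept items whose current tier is non-empty and sells out in phase $j$.

Make a second list of $S_{j-1}$, ordered by the rank of the first unsold copy at the start of the phase, with sold-out items last. Let $d'$ be the quantity of Lemma 3 for this list.

Suppose the $i$-th dropped item in the second list sells a copy. The current tier of every kept item before it ranks ahead of that copy, and so has sold out. Thus $T_j\ge s(i-d')$. It follows that at most $T_j/s+d'$ dropped items sell anything in this phase.

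**The welfare.** By the two bounds, the number of own-item purchases in phase $j$ is at most $\frac Cs\big(\frac{T_j}s+d'\big)+Cd$. Let $X_j$ again count the sales from $S_j$ in phase $j$.

Each item has $C$ copies and at most $r$ tiers that can sell. So (3) gives $\sum_j\sigma^j\mathbb E[X_j]\le CK$ and $\sum_j\sigma^j\mathbb E[T_j]\le rK$. Hence
$$\mathbb E[\mathrm{ALG}]\le\frac{CK}{\sigma}\Big(1+\frac r{s^2}\Big)+2m\theta C\Delta .$$
As $K\to\infty$, the resulting lower bound on the competitive ratio tends to
$$\frac{m}{s(1+r/s^2)}>\frac{\ln\theta}{s\ln(1+1/s)\,\big(1+\frac1{4s}\big)}.$$
Since $s\ge4$, we have $s\ln(1+1/s)\le1-\frac1{2s}+\frac1{3s^2}\le1-\frac5{12s}$. The denominator is therefore at most $1-\frac1{6s}=1-\frac1{24r}$, which proves the theorem. ∎
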